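# Black-Box Robustness for Testable Learning with Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A testable learner must either reject its data or return a near-optimal classifier, and it must accept when the features follow a reference distribution $\mathcal Q$. Nothing stops it from rejecting because of one stray example. Learners that tolerate a perturbed marginal, or succeed on contaminated data, have so far been built separately, with the general results relying on polynomial approximation or on an oracle for empirical risk minimization. It was not known whether testable learnability alone suffices.

We show that it does, for every hypothesis class and every $\mathcal Q$, given unlabeled samples from $\mathcal Q$. A polynomial-time black-box reduction turns any testable learner into one that abstains on individual points, rarely under $\mathcal Q$, and is near-optimal on the remaining points of an *arbitrary* distribution. As a result, testable learning, tolerant testable learning and refutation of random labels are computationally equivalent. Each implies learning under heavy contamination, and learning under nasty noise of rate $\eta$ with the optimal error $\eta+\varepsilon$. These last two implications cannot be reversed if pseudorandom functions exist.

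## 1 Introduction

Most efficient agnostic learners assume that the features follow a fixed distribution $\mathcal Q$, such as the Gaussian, and this assumption is usually too expensive to check. Rubinfeld and Vasilyan (2023) proposed *testable learning* as a remedy. The learner may reject its input, but it must accept when the features do follow $\mathcal Q$, and any classifier it returns must be nearly optimal for the distribution at hand.

This guarantee is safe but brittle, since real data never follow $\mathcal Q$ exactly. Several models ask for more. A *tolerant* testable learner must accept every marginal close to $\mathcal Q$ (Goel et al., 2024). Under *nasty noise*, an adversary replaces a fraction of the sample, and the learner may not reject at all (Bshouty et al., 2002). Under *heavy contamination*, the adversary's examples may far outnumber the clean ones (Klivans et al., 2025).

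Progress in these models has run in parallel. Low-degree sandwiching polynomials give testable learners (Gollakota et al., 2023). For hypercontractive $\mathcal Q$, they also give tolerant learners and learners for heavy contamination (Klivans et al., 2025). For nasty noise, Blanc (2026) showed that randomized hypotheses attain the optimal error $\eta$. Klivans et al. (2026b) attained it efficiently, using either an oracle for empirical risk minimization (ERM) or low-degree approximators. Klivans et al. (2025) describe heavy contamination informally as a search version of testable learning, but to our knowledge no reduction was known. *Can every testable learner be made robust, without looking inside it?*

The difficulty is that the learner owes us an answer on only one marginal. The closest black-box result, by Klivans et al. (2026a), concerns distribution shift and converts rejection of a whole test set into rejection of single points. It runs the given learner on truncations of the training distribution, so that learner must work on all of them. A learner tailored to $\mathcal Q$ is free to reject every truncation.

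We answer the question affirmatively, starting from an idea of Ghai and Singh (2025). Their boosting potential has the form $\psi(z)-yz$. The first term does not involve the label and can be handled with unlabeled data, while the second is linear in the label. They also show that overweighting the label-free term absorbs covariate shift. We apply this division of labor to a different potential: the probability that a black-box test will eventually pass.

### 1.1 Overview of contributions and techniques

**From rejecting datasets to rejecting points.** A testable learner yields a *refuter*, which certifies that a randomly labeled sample from $\mathcal Q$ has little correlation with the class. We assemble the refuter's input one example at a time and track its probability of certifying. An incoming example can lower this probability through its feature or through its label. We cancel the first effect with unlabeled data, by letting the example take the place of an unlabeled point that would have done at least as much damage. The second effect tells us how to predict the label. The result is a *selective learner* (Theorem 3.1).

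**Tolerance.** Every testable learner can be made to accept all marginals within total variation distance $\tau$ of $\mathcal Q$, with error $\mathrm{opt}+\tau/2+\varepsilon$. The constant $1/2$ is optimal. The same reduction covers all marginals of bounded density with respect to $\mathcal Q$ (Theorem 4.1).

**Resilience to contamination.** One call to the selective learner handles heavy contamination (Theorem 5.1). Boosting it with a second decomposable potential gives error $\eta+\varepsilon$ under nasty noise (Theorem 5.2). Neither result needs polynomial approximation, hypercontractivity or ERM.

**Applications.** Lange and Qiao (2025) conjectured that membership queries do not speed up testable learning by more than a polynomial. We prove this for the uniform distribution and for all sufficiently diffuse marginals, losing a constant factor in accuracy. We also obtain online learners against smoothed adversaries.

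### 1.2 Related work

Vadhan (2017) and Kothari and Livni (2018) derive weak learners from refuters by a hybrid argument. The proof of Kothari and Livni contains the same algebraic splitting as ours. Their data have the correct marginal, so the label-free term needs no correction. Predicting by random playout goes back to Cover (1965); see also Rakhlin et al. (2012). Steering a sequence by its conditional acceptance probability is used in computational concentration of measure (Etesami et al., 2020). Our selector is a rank test, as in conformal prediction (Vovk et al., 2005). Lemma 3.3 is an algorithmic form of the birthday argument behind the lower bounds of Rubinfeld and Vasilyan (2023) and Gollakota et al. (2023).

Abstention as a defense against arbitrary inputs was studied by Goldwasser et al. (2020) and Goel et al. (2023). In our setting the out-of-distribution points carry arbitrary labels, and the learner must compete with the class on those it accepts. Bun et al. (2026) relate testable learning to identity testing.

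## 2 Problem setting

Features lie in $\mathcal X\subseteq\{0,1\}^d$, so real-valued features are taken to be encoded with finite precision. Labels lie in $\{\pm1\}$. Fix a class $\mathcal H$ of functions $\mathcal X\to\{\pm1\}$ and a reference distribution $\mathcal Q$ on $\mathcal X$. Algorithms may draw unlabeled samples from $\mathcal Q$, and we count these among their coins.

A hypothesis is a function $f:\mathcal X\to[-1,1]$, which predicts $+1$ with probability $(1+f(x))/2$. For a distribution $\mathcal D$ on labeled examples, with feature marginal $\mathcal D_{\mathcal X}$, define
$$\operatorname{corr}_{\mathcal D}(f)=\mathbb E_{\mathcal D}[yf(x)],\qquad \operatorname{err}_{\mathcal D}(f)=\frac{1-\operatorname{corr}_{\mathcal D}(f)}2,\qquad \mathrm{opt}=\min_{h\in\mathcal H}\operatorname{err}_{\mathcal D}(h).$$
We identify a sample with its empirical distribution.

**Definition 2.1 (Testable learner).** An *$\alpha$-testable learner* draws $n$ independent examples from an arbitrary $\mathcal D$. It either rejects, or accepts and outputs a hypothesis $f$.

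- *Soundness.* The probability that it accepts with $\operatorname{corr}_{\mathcal D}(f)<\max_{h\in\mathcal H}\operatorname{corr}_{\mathcal D}(h)-\alpha$ is at most $1/10$.
- *Completeness.* If $\mathcal D_{\mathcal X}=\mathcal Q$, it accepts with probability at least $9/10$.

Let $\mathcal N$ be the distribution with features from $\mathcal Q$ and independent uniform labels.

**Definition 2.2 (Refuter).** An *$(m,\alpha)$-refuter* is a randomized algorithm $\mathcal R$ that maps a sequence $S$ of $m$ labeled examples to $\{0,1\}$.

- *Soundness.* For every $S$ with $\max_{h\in\mathcal H}\operatorname{corr}_S(h)>\alpha$, we have $\Pr[\mathcal R(S)=1]\le\alpha$.
- *Completeness.* For $S\sim\mathcal N^m$, we have $\Pr[\mathcal R(S)=1]\ge1-\alpha$.

Soundness is required on every sequence, as in the refutation of random constraint satisfaction problems. Kothari and Livni (2018) require it only for independent examples with marginal $\mathcal Q$.

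**Definition 2.3 (Selective learner).** A *$(\kappa,\varepsilon,\delta)$-selective learner* draws independent examples from an arbitrary $\mathcal D$. It outputs a selector $g:\mathcal X\to[0,1]$ and a hypothesis $f$ with $|f|\le g$ pointwise. For each $h\in\mathcal H$, with probability at least $1-\delta$,
$$\mathbb E_{\mathcal Q}[1-g]\le\kappa\qquad\text{and}\qquad \operatorname{corr}_{\mathcal D}(f)\ge\operatorname{corr}_{\mathcal D}(gh)-\varepsilon.$$

Here $1-g(x)$ is the probability of abstaining at $x$, and $gh$ is the pointwise product.

We call a reduction *efficient* if its running time is polynomial in that of the given algorithm, in $d$, and in whichever of $1/\varepsilon$, $1/\kappa$, $1/\alpha$, $C$ and $\log(1/\delta)$ appear in its statement. Running time includes the time to evaluate the output at one point.

## 3 The algorithm and the main result

This section builds a selective learner from a testable learner, passing through a refuter.

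**Notation.** Let $\operatorname{clip}(z)=\max\{-1,\min\{1,z\}\}$, and set $\operatorname{sign}(0)=1$. The symbol $\circ$ denotes concatenation.

**Potential function.** Fix an $(m,\alpha)$-refuter $\mathcal R$. For a sequence $S$ of at most $m$ examples, let
$$\Phi(S)=\Pr_{S'\sim\mathcal N^{m-|S|},\ \mathcal R}\,[\mathcal R(S\circ S')=1].$$
The algorithm grows sequences $S_0,S_1,\dots,S_m$, where $S_t$ has length $t$. In round $t$, appending $(x,y)$ would give the potential
$$\phi_t(x,y):=\Phi(S_{t-1}\circ(x,y))=\psi_t(x)-y\,z_t(x),$$
where
$$\psi_t(x)=\frac{\phi_t(x,-1)+\phi_t(x,1)}2,\qquad z_t(x)=\frac{\phi_t(x,-1)-\phi_t(x,1)}2.\tag{1}$$
By the definition of $\Phi$, we have $\mathbb E_{\mathcal Q}[\psi_t]=\Phi(S_{t-1})$.

**Description of the algorithm.** A real example need not come from $\mathcal Q$, so its value of $\psi_t$ may be low. We compare it with a pool of $K$ unlabeled points. If it is worse than all of them, we abstain. Otherwise it replaces the worst one, which cannot decrease the pool's average of $\psi_t$. A random member of the pool is then appended.

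The label enters only through $-yz_t(x)$. We predict the label that would make the refuter less likely to certify, so that the potential falls when we predict correctly. If the final potential is low, we have therefore predicted well. If it is high, the refuter certifies that no $h\in\mathcal H$ could have done much better.

> **Algorithm 1: Selective prediction from a refuter**
>
> **Inputs:** an $(m,\alpha)$-refuter $\mathcal R$, a sampler for $\mathcal Q$, and an integer $K\ge1$.
>
> Set $L=\lceil(2m/\alpha)^2\rceil$, and let $S_0$ be empty. For $t=1,\dots,m$:
>
> 1. Draw $L$ independent continuations $S'\sim\mathcal N^{m-t}$, each with its own coins for $\mathcal R$. Let $\widehat\phi_t(x,y)$ be the average of $\mathcal R(S_{t-1}\circ(x,y)\circ S')$ over these fixed draws. Define $\widehat\psi_t$ and $\widehat z_t$ from $\widehat\phi_t$ as in (1).
> 2. Draw *unlabeled* points $u_1,\dots,u_K\sim\mathcal Q$. Let $k^*$ minimize $\widehat\psi_t(u_k)$.
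> 3. Set $g_t(x)=\mathbf 1[\widehat\psi_t(x)\ge\widehat\psi_t(u_{k^*})]$ and $f_t(x)=\operatorname{clip}(m\widehat z_t(x))$.
> 4. Receive a *labeled* example $(x_t,y_t)$. Set $b_t=\operatorname{sign}(y_t-m\widehat z_t(x_t))$.
> 5. Form a pool by giving each $u_k$ an independent uniform label. If $g_t(x_t)=1$, replace entry $k^*$ by $(x_t,b_t)$.
> 6. Append a uniformly random entry of the pool to $S_{t-1}$, obtaining $S_t$.
>
> **Output** $g=\frac1m\sum_tg_t$ and $f=\frac1m\sum_tg_tf_t$.

### 3.1 Main result on selective learning

**Theorem 3.1 (Main theorem).** *Let $\kappa,\varepsilon,\delta\in(0,1)$ and $\alpha=\kappa\varepsilon/18$. For every $\mathcal H$ and $\mathcal Q$, there are efficient black-box reductions with the following guarantees.*

1. *An $(\alpha/2)$-testable learner using $n$ examples yields an $(m,\alpha)$-refuter with $m=O((n^2+\alpha^{-2})\log(1/\alpha))$.*
2. *An $(m,\alpha)$-refuter yields a $(\kappa,\varepsilon,\delta)$-selective learner. It uses $O(m\log(2/\delta)/\min\{\kappa,\varepsilon\}^2)$ labeled examples and polynomially many unlabeled samples from $\mathcal Q$.*

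### 3.2 Proof of the main result

The first ingredient is the subgradient inequality for the absolute loss. It justifies replacing $y_t$ by $b_t$.

**Proposition 3.2.** *Let $y,h\in\{\pm1\}$, $z\in\mathbb R$ and $b=\operatorname{sign}(y-z)$. Then $y(h-\operatorname{clip}(z))\le b(h-z)$.*

*Proof.* We have $1-y\operatorname{clip}(z)=|y-\operatorname{clip}(z)|\le|y-z|=b(y-z)$. We also have $1-yh=|y-h|\ge b(y-h)$. Subtract the second relation from the first. ∎

Next we construct the refuter.

**Lemma 3.3.** *Let $\alpha\in(0,1/2]$ and $r=\lceil5\ln(2/\alpha)\rceil$. An $(\alpha/2)$-testable learner using $n$ examples yields an $(m,\alpha)$-refuter that calls it $r$ times, where*
$$m=\left\lceil20rn^2+4rn/\alpha+32\alpha^{-2}\ln(2r/\alpha)\right\rceil.$$

*Proof.* On input $S$, perform $r$ independent trials. Each trial draws $n$ indices with replacement and runs the learner on those examples. The trial *passes* if the learner accepts and its hypothesis satisfies $\operatorname{corr}_S(f)\le\alpha/2$. Output $1$ if more than half of the trials pass.

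*Soundness.* Suppose $\max_h\operatorname{corr}_S(h)>\alpha$. Apply the learner's soundness to the empirical distribution of $S$. Each trial passes with probability at most $1/10$. By Hoeffding's inequality, the output is $1$ with probability at most $e^{-0.32r}\le\alpha$.

*Completeness.* Let $S\sim\mathcal N^m$. Call a trial *fresh* if its indices are distinct and were not drawn in earlier trials. Condition on the indices, examples and coins of the earlier runs of the learner. The next trial is fresh with probability at least $1-rn^2/m\ge0.95$. A fresh trial sees $n$ independent draws from $\mathcal N$, so the learner accepts with conditional probability at least $0.95\cdot0.9>0.85$. By the Azuma–Hoeffding inequality, more than half of the runs accept, except with probability $e^{-0.245r}\le\alpha/2$.

Now condition on all features, indices and coins, and on the at most $rn$ labels read by the learner. The hypotheses are then fixed, and the unread labels are independent and uniform. The read examples contribute at most $rn/m\le\alpha/4$ to each $\operatorname{corr}_S(f)$. The unread ones contribute more than $\alpha/4$ with probability at most $e^{-\alpha^2m/32}\le\alpha/(2r)$. Hence every accepting run passes, except with probability $\alpha/2$. ∎

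In the next two lemmas, $(x_t,y_t)$ may depend arbitrarily on rounds $1,\dots,t-1$. We assume only that, given those rounds, it is independent of the algorithm's coins in round $t$. Write $G_t=g_t(x_t)$. The first lemma says that, up to a small error, only the label term can lower the expected potential.

**Lemma 3.4.** *In every round $t$,*
$$-\mathbb E[G_tb_t\widehat z_t(x_t)]\le K\,\mathbb E[\Phi(S_t)-\Phi(S_{t-1})]+\frac{K\alpha}m.$$

*Proof.* Average over the uniform labels in Step 5 and the choice in Step 6, holding everything else fixed. The conditional expectation of $\Phi(S_t)$ is
$$\frac1K\sum_{k=1}^K\psi_t(u_k)+\frac{G_t}K\Big(\psi_t(x_t)-\psi_t(u_{k^*})-b_tz_t(x_t)\Big).\tag{2}$$
Given the earlier rounds, the first term has mean $\Phi(S_{t-1})$.

Let
$$\Delta=|z_t-\widehat z_t|(x_t)+|\psi_t-\widehat\psi_t|(x_t)+\sum_{k=1}^K|\psi_t-\widehat\psi_t|(u_k).$$
When $G_t=1$, we have $\widehat\psi_t(x_t)\ge\widehat\psi_t(u_{k^*})$. The second term of (2) is therefore at least $-(G_tb_t\widehat z_t(x_t)+\Delta)/K$.

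Given the earlier rounds, the points $x_t,u_1,\dots,u_K$ are independent of the draws in Step 1. At a fixed point, each of $\widehat\psi_t$ and $\widehat z_t$ is an unbiased average of $L$ independent variables lying in an interval of length one. Thus
$$\mathbb E\Delta\le\frac{K+2}{2\sqrt L}\le\frac{(K+2)\alpha}{4m}\le\frac{K\alpha}m.$$
Taking expectations in (2) and rearranging proves the claim. ∎

**Lemma 3.5.** *Algorithm 1 has the following properties.*

*(a) Conditional on rounds $1,\dots,t-1$, the expectation of $\mathbb E_{\mathcal Q}[1-g_t]$ is at most $1/(K+1)$.*

*(b) For every fixed $h\in\mathcal H$,*
$$\frac1m\sum_{t=1}^m\mathbb E\big[G_t\,y_t\,(h(x_t)-f_t(x_t))\big]\le3K\alpha.$$

*Proof.* For (a), fix $\widehat\psi_t$ and draw a further point $u\sim\mathcal Q$. Then $g_t(u)=0$ exactly when $u$ has the strictly smallest value of $\widehat\psi_t$ among $u,u_1,\dots,u_K$. These points are exchangeable, so this has probability at most $1/(K+1)$.

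For (b), apply Proposition 3.2 with $z=m\widehat z_t(x_t)$. The left side is at most
$$\frac1m\sum_t\mathbb E[G_tb_th(x_t)]-\sum_t\mathbb E[G_tb_t\widehat z_t(x_t)].\tag{3}$$
When $G_t=1$, the example $(x_t,b_t)$ is appended with probability $1/K$. Every other pool entry has a uniform label, and so has zero expected correlation with $h$. The first term of (3) therefore equals $K\,\mathbb E\operatorname{corr}_{S_m}(h)$. Summing Lemma 3.4 over $t$, we bound (3) by
$$K\,\mathbb E\big[\operatorname{corr}_{S_m}(h)+\Phi(S_m)\big]-K\Phi(S_0)+K\alpha.$$
There are two cases for the quantity in brackets.

**Case A:** $\operatorname{corr}_{S_m}(h)\le\alpha$. Since $\Phi\le1$, the quantity is at most $1+\alpha$.

**Case B:** $\operatorname{corr}_{S_m}(h)>\alpha$. Soundness of the refuter gives $\Phi(S_m)\le\alpha$, and the quantity is again at most $1+\alpha$.

Completeness gives $\Phi(S_0)\ge1-\alpha$. The total is at most $3K\alpha$. ∎

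**Remark 3.6.** Suppose each $x_t$ has conditional distribution $\mathcal Q$. Then we may take $K=1$ and $g_t\equiv1$. The difference $\psi_t(x_t)-\psi_t(u_1)$ in (2) now has mean zero. The definition of $g_t$ was used in the proof of (b) only to control this difference, so (b) still holds, with the bound $3\alpha$.

It remains to pass from expectation to high probability.

*Proof of Theorem 3.1.* The first part is Lemma 3.3. For the second, take $K=\lceil2/\kappa\rceil\le3/\kappa$, and run Algorithm 1 on independent examples from $\mathcal D$. Each example $(x_t,y_t)$ is independent of $(g_t,f_t)$. By Lemma 3.5, the output satisfies
$$\mathbb E\big[\mathbb E_{\mathcal Q}[1-g]\big]\le\frac\kappa2,\qquad \mathbb E\big[\operatorname{corr}_{\mathcal D}(gh)-\operatorname{corr}_{\mathcal D}(f)\big]\le3K\alpha\le\frac\varepsilon2.$$
Average the outputs of $B=\lceil32\ln(2/\delta)/\min\{\kappa,\varepsilon\}^2\rceil$ independent runs. This preserves $|f|\le g$. The two quantities inside the expectations are affine in $(g,f)$, and lie in $[0,1]$ and $[-2,2]$ respectively. By Hoeffding's inequality, their averages are at most $\kappa$ and $\varepsilon$, except with probability $\delta$.

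The learner uses $Bm$ labeled examples. Training, or evaluating the output at one point, takes $O(BmKL)$ calls to the refuter. ∎

## 4 Tolerating a perturbed marginal

For $C\ge1$ and $\tau\in[0,1]$, call $\mathcal D_{\mathcal X}$ *$(C,\tau)$-dominated* if $\mathcal D_{\mathcal X}(A)\le C\,\mathcal Q(A)+\tau$ for every $A\subseteq\mathcal X$. For $C=1$, this says that its total variation distance from $\mathcal Q$ is at most $\tau$. For $\tau=0$, it says that its density with respect to $\mathcal Q$ is at most $C$.

**Theorem 4.1 (Tolerant testable learning).** *Let $\varepsilon,\delta\in(0,1)$. An $\frac{\varepsilon^2}{144C}$-testable learner efficiently yields an algorithm for which, on every $\mathcal D$, the following hold with probability at least $1-\delta$.*

- *If it accepts, its hypothesis satisfies $\operatorname{err}_{\mathcal D}(f)\le\mathrm{opt}+\tau/2+\varepsilon$.*
- *If $\mathcal D_{\mathcal X}$ is $(C,\tau)$-dominated, it accepts.*

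*Proof.* Run an $(\varepsilon/(2C),\varepsilon/2,\delta/2)$-selective learner. Use fresh examples to estimate $\rho=\mathbb E_{\mathcal D}[1-g]$ to within $\varepsilon/2$, with failure probability $\delta/2$. Accept and output $f$ if the estimate is at most $\tau+\varepsilon$. Suppose the estimate is accurate and the selective guarantee holds for a best $h^*\in\mathcal H$.

If $\mathcal D_{\mathcal X}$ is dominated, integrating over the level sets of $1-g$ gives $\rho\le C\,\mathbb E_{\mathcal Q}[1-g]+\tau\le\tau+\varepsilon/2$. So the algorithm accepts.

Whenever it accepts, $\rho\le\tau+3\varepsilon/2$. Hence
$$\operatorname{corr}_{\mathcal D}(f)\ge\operatorname{corr}_{\mathcal D}(h^*)-\rho-\varepsilon/2\ge\operatorname{corr}_{\mathcal D}(h^*)-\tau-2\varepsilon.\qquad∎$$

The term $\tau/2$ is necessary. Let $\mathcal Q$ be a point mass, and let $\mathcal H$ contain all Boolean functions on $\{0,1\}^d$. This pair has a trivial testable learner, which rejects on seeing any other feature. Now spread mass $\tau$ uniformly over the other points, and label all points by a random function. Then $\mathrm{opt}=0$, but any learner with $o(2^d)$ examples has expected error at least $\tau/2-o(1)$.

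Taking $C=1$ and $\tau=0$ in Theorem 4.1 gives back an ordinary testable learner. This closes a cycle of reductions.

**Corollary 4.2.** *Given unlabeled samples from $\mathcal Q$, testable learning, refutation, selective learning and tolerant testable learning (with $C=1$) reduce efficiently to one another. Accuracy $\varepsilon$ in any one of them follows from accuracy $\Theta(\varepsilon^2)$ in any other.*

## 5 Resiliency against contamination

Let $S^\circ$ be a clean sample of $M$ independent examples from a distribution $\mathcal D$ with marginal $\mathcal Q$. An unbounded adversary inspects $S^\circ$ and produces the learner's input $\widetilde S$. The learner's coins, including its unlabeled samples, are independent of both. Below, $c_0>0$ is an absolute constant, and $M$ is at least a suitable polynomial in $n$, $d$, $C$, $1/\varepsilon$ and $\log(1/\delta)$.

**Theorem 5.1 (Heavy contamination).** *Suppose the adversary deletes at most $\eta M$ examples and adds arbitrary ones, subject to $1\le|\widetilde S|\le CM$. A $(c_0\varepsilon^2/C)$-testable learner efficiently yields an algorithm whose output satisfies, with probability at least $1-\delta$,*
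$$\operatorname{err}_{\mathcal D}(f)\le\frac{|\widetilde S|}M\min_{h\in\mathcal H}\operatorname{err}_{\widetilde S}(h)+\eta+\varepsilon.$$

For $\eta=0$, this gives the guarantee that Klivans et al. (2025) obtain from sandwiching polynomials, and which they show cannot be improved in general. For nasty noise on a target in $\mathcal H$, it gives error $2\eta+\varepsilon$. Boosting removes the factor of two.

**Theorem 5.2 (Optimal error under nasty noise).** *Suppose $\mathcal D$ is labeled by some $c\in\mathcal H$, and the adversary replaces at most $\eta M$ examples. A $c_0\varepsilon^2$-testable learner efficiently yields an algorithm whose output satisfies $\operatorname{err}_{\mathcal D}(f)\le\eta+\varepsilon$ with probability at least $1-\delta$. The algorithm need not know $\eta$.*

Error $\eta$ is the best possible in general, even for randomized hypotheses (Bshouty et al., 2002; Blanc, 2026). Our booster evaluates the label-free half of its potential on $\mathcal Q$ and the other half on $\widetilde S$. The selective learner may abstain on different corrupted points in different rounds, and the analysis allows for this.

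The search problem turns out to be strictly easier than the decision problem.

**Proposition 5.3.** *If pseudorandom functions exist, there is a class for which, under the uniform distribution, the guarantees of Theorems 5.1 and 5.2 are attainable in polynomial time for every inverse-polynomial $\varepsilon$, but no polynomial-time $\frac18$-testable learner exists.*

The three proofs are in Appendix A.

## 6 Applications

### 6.1 Membership queries in testable learning

A *testable query learner* satisfies Definition 2.1 for every distribution labeled by a function $c:\mathcal X\to\{\pm1\}$, not necessarily in $\mathcal H$, and may also query $c$. Lange and Qiao (2025) showed that, for diffuse $\mathcal Q$, such a learner yields an ordinary agnostic learner from samples. They conjectured that it also yields a *testable* learner from samples.

**Theorem 6.1.** *Let $\alpha\in(0,1/4]$. Suppose there is an $(\alpha/2)$-testable query learner using $n$ examples and $q$ queries. Let $m$ be as in Lemma 3.3, with $n+q$ in place of $n$. If $\sum_x\mathcal Q(x)^2\le\alpha/m^2$, then this learner efficiently yields a $13\alpha$-testable learner that makes no queries.*

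The proof is in Appendix B. For the uniform distribution on $\{0,1\}^d$, the condition can be dropped. If it fails, then $2^d<m^2/\alpha$, and a table of majority labels is already an efficient distribution-free learner.

### 6.2 Online learning against smoothed adversaries

Lemma 3.5 does not need independent examples. Suppose an adaptive adversary draws each $x_t$ from a distribution of density at most $C$ with respect to $\mathcal Q$, as in Haghtalab et al. (2021), and labels it arbitrarily.

**Corollary 6.2.** *Given an $(m,\alpha)$-refuter with $\alpha\le1$, run Algorithm 1 with $K=\lceil\sqrt{C/\alpha}\rceil$. For every fixed $h\in\mathcal H$,*
$$\frac1m\sum_{t=1}^m\mathbb E\big[y_t\big(h(x_t)-g_t(x_t)f_t(x_t)\big)\big]\le7\sqrt{C\alpha}.$$

*Proof.* By Lemma 3.5(a), $\Pr[G_t=0]\le C/(K+1)$. Adding this to the bound $3K\alpha$ of Lemma 3.5(b) gives the claim. ∎

## 7 Conclusion

Given unlabeled data, a testable learner for one marginal already contains a tolerant learner and learners for contaminated data. The acceptance probability of a refuter splits into a label-free term and a term linear in the label. Unlabeled samples protect the first, and the second supplies the predictions.

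The reduction squares the accuracy parameter and outputs improper hypotheses. It also needs an additive error guarantee, so it does not cover testable learners that promise only $O(\mathrm{opt})+\varepsilon$. We leave that case open.

## Appendix

**Map of the appendix.** Appendix A proves the results on contamination. Appendix B removes membership queries.

## A Resiliency against contamination

### A.1 Generalization despite an adaptive adversary

Our algorithms read $\widetilde S$ only by subsampling it, the device also used by Blanc and Valiant (2025). A counting argument is enough for our purposes.

**Lemma A.1.** *Suppose an algorithm accesses $\widetilde S$ only through at most $s$ uniformly random draws. Let $F_1,\dots,F_J:\mathcal X\times\{\pm1\}\to[-1,1]$ be determined by the values of the drawn examples and the algorithm's other coins. If*
$$M\ge2\varepsilon^{-2}\big(s(d+1)+\ln(2J/\delta)\big),$$
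*then with probability at least $1-\delta$, we have $|\mathbb E_{S^\circ}F_j-\mathbb E_{\mathcal D}F_j|\le\varepsilon$ for every $j$.*

*Proof.* Pad the number of draws to exactly $s$. Fix the other coins, which are independent of $S^\circ$. The drawn examples can take at most $2^{s(d+1)}$ values. So every $F_j$ belongs to a list of at most $J2^{s(d+1)}$ functions that does not depend on $S^\circ$. By Hoeffding's inequality, each function on the list deviates by more than $\varepsilon$ with probability at most $2e^{-M\varepsilon^2/2}$. Take a union bound. ∎

### A.2 Proof of Theorem 5.1

Run an $(\varepsilon,\varepsilon/C,\delta/2)$-selective learner on the empirical distribution of $\widetilde S$, and output $f$. Let $h$ minimize $\operatorname{err}_{\widetilde S}$ over $\mathcal H$. It is fixed before the learner runs. So with probability at least $1-\delta/2$,
$$\mathbb E_{\mathcal Q}[1-g]\le\varepsilon,\qquad \sum_{(x,y)\in\widetilde S}y\,(gh-f)(x)\le\varepsilon M.$$

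We bound each summand from below, omitting the argument $x$. On an added example, $yf\le g$ gives
$$y(gh-f)\ge g(yh-1)\ge-(1-yh).$$
On a surviving clean example,
$$y(gh-f)\ge(1-yf)-(1-yh)-(1-g).$$
Sum these bounds, and note that $1-yf\le2$ on each deleted example. This gives
$$\sum_{S^\circ}(1-yf)\le\sum_{\widetilde S}(1-yh)+\sum_{S^\circ}(1-g)+2\eta M+\varepsilon M.$$

Apply Lemma A.1 to $yf(x)$ and $1-g(x)$, with failure probability $\delta/2$. Then the left side is at least $(2\operatorname{err}_{\mathcal D}(f)-\varepsilon)M$, and $\sum_{S^\circ}(1-g)\le2\varepsilon M$. Dividing by $2M$ yields
$$\operatorname{err}_{\mathcal D}(f)\le\frac{|\widetilde S|}M\operatorname{err}_{\widetilde S}(h)+\eta+2\varepsilon.$$
Rescale $\varepsilon$ to finish. ∎

### A.3 Proof of Theorem 5.2

Define
$$p(z)=\operatorname{clip}(z/\varepsilon),\qquad \ell(z)=\int_0^z\frac{ds}{1+|s|},\qquad a(z)=\int_0^z\frac{p(s)\,ds}{1+|s|}.$$
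For $H:\mathcal X\to[-1,1]$, let
$$\Gamma(H)=\mathbb E_{\mathcal Q}[a(H(x))]-\mathbb E_{\widetilde S}[y\,\ell(H(x))].$$
Without the weight $1/(1+|s|)$, this is a rescaling of the Huber potential of Ghai and Singh (2025). The weight limits the influence of a corrupted example. It also makes $\Gamma$ nonconvex, but approximate stationarity will suffice. We use Frank–Wolfe steps, as Blanc (2026) does for other noise models, with the standard nonconvex analysis (Lacoste-Julien, 2016).

> **Algorithm 2: Boosting a selective learner under nasty noise**
>
> Set $H_1=0$, $\mu=\varepsilon^2$ and $T=\lceil\varepsilon^{-3}\rceil$. For $t=1,\dots,T$:
>
> 1. Write $p_t(x)=p(H_t(x))$. Let $\mathcal D_t$ be the equal mixture of two distributions.
>    - A. Draw $(x,y)$ from $\widetilde S$. Return $x$ with a random sign of mean $y/(1+|H_t(x)|)$.
>    - B. Draw $x\sim\mathcal Q$. Return $x$ with a random sign of mean $-p_t(x)/(1+|H_t(x)|)$.
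> 2. Run an $(\varepsilon,\varepsilon,\delta/(2T))$-selective learner on $\mathcal D_t$, with fresh coins, to get $(g_t,W_t)$.
> 3. Set $H_{t+1}=(1-\mu)H_t+\mu W_t$.
>
> **Output** $f=\frac1T\sum_tp_t$.

**The average descent is small.** Let $\Lambda_t=2\operatorname{corr}_{\mathcal D_t}(W_t-H_t)$. By the definition of $\mathcal D_t$, the derivative of $\Gamma$ at $H_t$ in the direction $W_t-H_t$ is $-\Lambda_t$.

The function $\ell'$ is $1$-Lipschitz, and $a'=p\ell'$ is $(1+1/\varepsilon)$-Lipschitz. Since $|H_{t+1}-H_t|\le2\mu$,
$$\Gamma(H_{t+1})\le\Gamma(H_t)-\mu\Lambda_t+6\mu^2/\varepsilon.$$
We have $\Gamma(H_1)=0$. Also $\Gamma\ge-1$, because $a\ge0$ and $|\ell|\le1$ on $[-1,1]$. Summing over $t$ gives
$$\frac1T\sum_t\Lambda_t\le\frac1{\mu T}+\frac{6\mu}\varepsilon\le7\varepsilon.\tag{4}$$

**Small descent implies small error.** Define
$$k_t=\frac{g_tc-H_t}{1+|H_t|}.$$
Then $|k_t|\le1$ everywhere, whatever values $g_t$ takes on corrupted points.

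Apply the selective guarantee with $h=c$ in every round. Apply Lemma A.1 to the functions $yk_t(x)$, with failure probability $\delta/2$. All these events hold together with probability at least $1-\delta$, and then
$$\begin{aligned}
\Lambda_t&\ge2\operatorname{corr}_{\mathcal D_t}(g_tc-H_t)-2\varepsilon\\
&=\mathbb E_{\widetilde S}[yk_t]-\mathbb E_{\mathcal Q}[p_tk_t]-2\varepsilon\\
&\ge\mathbb E_{S^\circ}[yk_t]-\mathbb E_{\mathcal Q}[p_tk_t]-2\eta-2\varepsilon\\
&\ge\mathbb E_{\mathcal Q}[(c-p_t)k_t]-2\eta-3\varepsilon.
\end{aligned}\tag{5}$$
The third line holds because each replacement changes one summand by at most $2$.

Since $c^2=1$ and $0\le1-cp_t\le2$, we have pointwise
$$(c-p_t)k_t=(1-cp_t)\frac{g_t-cH_t}{1+|H_t|}\ge(1-cp_t)\frac{1-cH_t}{1+|H_t|}-2(1-g_t).$$
The first term on the right is at least $1-cp_t-2\varepsilon$, by three cases.

- If $cH_t\le0$, the fraction equals $1$.
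- If $cH_t\ge\varepsilon$, then $1-cp_t=0$.
- If $0<cH_t<\varepsilon$, the fraction is at least $1-2\varepsilon$, and $0\le1-cp_t\le1$.

Substitute this into (5), and use $\mathbb E_{\mathcal Q}[1-g_t]\le\varepsilon$. We obtain
$$\mathbb E_{\mathcal Q}[1-cp_t]\le\Lambda_t+2\eta+7\varepsilon.$$
Averaging over $t$ and applying (4) gives $\operatorname{err}_{\mathcal D}(f)\le\eta+7\varepsilon$. Rescale $\varepsilon$ to finish. ∎

### A.4 Proof of Proposition 5.3

Let $F_w:\{0,1\}^k\to\{0,1\}^k$, for $w\in\{0,1\}^k$, be a pseudorandom function family (Goldreich et al., 1986). Let $\mathcal Q$ be uniform on pairs $(u,v)\in\{0,1\}^{2k}$. Define $h_w(u,v)=-1$ if $v=F_w(u)$, and $h_w(u,v)=1$ otherwise.

Each $h_w$ differs from the constant $1$ on mass $2^{-k}$. So the constant hypothesis meets the guarantee of Theorem 5.2 once $2^{-k}\le\varepsilon$.

For Theorem 5.1, take $M\ge2\varepsilon^{-2}(k+\ln(1/\delta))$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$, every $w$ satisfies
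$$\frac{|\widetilde S|}M\operatorname{err}_{\widetilde S}(h_w)+\eta\ge\operatorname{err}_{S^\circ}(h_w)\ge\operatorname{err}_{\mathcal D}(1)-2^{-k}-\varepsilon/2.$$
So the constant hypothesis meets that guarantee too, once $2^{-k}\le\varepsilon/2$.

By Lemma 3.3, a polynomial-time $\frac18$-testable learner would give a polynomial-time $(m,\frac14)$-refuter. Given oracle access to a function $F$, generate $m$ examples as follows. Draw $u$ and $y$ uniformly. Set $v=F(u)$ if $y=-1$, and draw $v$ uniformly otherwise.

If $F=F_w$, then $h_w$ fits the whole sample except with probability $m2^{-k}$. The refuter then outputs $1$ with probability at most $1/4+o(1)$. If $F$ is a random function, the sample is within total variation distance $m^22^{-k}$ of $\mathcal N^m$. The refuter then outputs $1$ with probability at least $3/4-o(1)$. This contradicts pseudorandomness. ∎

## B Proof of Theorem 6.1

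**A refuter from a query learner.** On input $S$, output $0$ if two examples share a feature. Otherwise, extend the labels of $S$ to a function $c$ on $\mathcal X$ by independent uniform signs, sampled when first needed. Run the procedure of Lemma 3.3, answering queries with $c$.

For every such extension, the empirical distribution of $S$ is labeled by $c$. The soundness argument of Lemma 3.3 therefore applies unchanged.

For completeness, consider a second experiment. Draw a uniformly random function $c$, draw $m$ features from $\mathcal Q$, label them by $c$, and run the trials. When the features are distinct, this has the same distribution as running our refuter on $S\sim\mathcal N^m$. They fail to be distinct with probability at most $m^2\sum_x\mathcal Q(x)^2\le\alpha$.

In the second experiment, given $c$, the examples are independent with marginal $\mathcal Q$. As in Lemma 3.3, more than half of the runs accept, except with probability $\alpha/2$. The runs read at most $r(n+q)$ values of $c$, and the unread values remain independent and uniform. So when the features are distinct, every accepting run passes, except with probability $\alpha/2$. Hence the refuter outputs $1$ on $\mathcal N^m$ with probability at least $1-2\alpha$.

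**A testable learner from the refuter.** Given examples from $\mathcal D$, let $\pi$ be the probability that the refuter outputs $1$ on $m$ features from $\mathcal D_{\mathcal X}$ with uniform labels. Estimate $\pi$ to within $\alpha$ by simulation, with failure probability $1/20$. Reject if the estimate is below $1-3\alpha$. If $\mathcal D_{\mathcal X}=\mathcal Q$, an accurate estimate leads to acceptance, which gives completeness.

If the estimate is accurate and we accept, then $\pi\ge1-4\alpha$. The refuter's soundness does not depend on the marginal, so it is an $(m,4\alpha)$-refuter for the reference distribution $\mathcal D_{\mathcal X}$. We can sample that distribution by discarding labels.

Run the variant in Remark 3.6 on fresh examples. Its output has expected correlation at least $\max_h\operatorname{corr}_{\mathcal D}(h)-12\alpha$. Average the outputs of $O(\alpha^{-2})$ independent runs. By Hoeffding's inequality, the gap is then at most $13\alpha$, except with probability $1/20$. This gives soundness. ∎
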